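# Convergence Times of Random Higher Order Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The number of state changes that an asynchronous network needs to reach a fixed point from its worst initial state is determined to first order in the exponent. The networks are homogeneous, with $n$ polynomial threshold elements of degree $d$ and independent standard Gaussian symmetric interactions. If $d\to\infty$ and $d=o(n)$, then with probability tending to one the logarithm of this number is**

$$\Big(\frac12+o(1)\Big)\,\log\frac nd\;\min\Big\{d,\ \frac{\log n}{\log\log (n/d)}\Big\},$$

**for the most favorable order of updates as well as for the least favorable. The convergence time is therefore superpolynomial throughout this range of degrees, although it is polynomial for linear threshold networks and at most linear in the random energy model. Its largest value in the range is $\exp\{(1+o(1))\log^2 n/(2\log\log n)\}$.**

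***Index Terms*—Neural networks, spin glasses, polynomial threshold elements, convergence time, local search, Hilbert functions.**

## I. INTRODUCTION

A symmetric recurrent network computes by descending an energy function until it reaches a fixed point (Hopfield [2]). The fixed points are its possible outputs, and the length of the descent is its running time.

Baldi and Venkatesh [1] studied the outputs of networks with random polynomial interactions of degree $d$, allowing $d$ to grow with the number $n$ of nodes. They estimated the expected number of fixed points with a given margin of stability, and compared networks of large degree with the random energy model, in which all energies are independent (Derrida [3]; Gross and Mézard [4]). For fixed points the passage is orderly: the exponent of their expected number rises from its value for linear interactions toward that of the random energy model.

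We consider here the running time. It is polynomial for $d=1$ and at most linear in the random energy model, so one might expect fast convergence in between. This is false. Our main result is informally as follows.

> In a homogeneous Gaussian network with $d$ and $n/d$ both large, exponentially many initial states force about $(n/d)^{\mu/2}$ state changes under every order of updates, where $\mu=\min\{d,\log n/\log\log(n/d)\}$. To first order in the exponent, no initial state and no order of updates takes longer.

The cause is that a random network contains counters. If all but a few nodes are frozen, the free nodes form a small network whose interactions depend on the frozen values. These values supply about $n$ bits, enough to prescribe the small network's interactions up to order about $\mu$. The remaining interactions act as noise of size about $(d/n)^{\mu/2}$, and a counter runs correctly as long as its energy steps exceed this noise. The upper bounds show that no other mechanism does better.

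Exponentially long transients are well known for specially designed weights (Haken and Luby [5]; Schäffer and Yannakakis [6]; Michel and Scott [7]). For randomly perturbed pairwise weights on an arbitrary graph, Etscheid and Röglin [8] and Chen *et al.* [9] proved quasi-polynomial upper bounds. Angel, Bubeck, Peres, and Wei [10] proved a polynomial bound on the complete graph, which covers the Gaussian network with $d=1$, and the exponent was lowered in [11]. Results on clauses of higher arity, for formulas with bounded occurrences or fixed clause size, are given and surveyed in [12].

The closest lower bound is due to Michel and Scott [7]. They use subset sums of random weights to tune local fields, an idea that we also use. Their long trajectories require a designed sparse graph, moves of up to three nodes, and an unfavorable order of moves. We know of no earlier superpolynomial lower bound for fully connected Gaussian networks, and of no matching bounds for growing degree.

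The lower bound below is a second moment argument built on states with a large margin of stability. The upper bounds follow the plan of [8] and [10], which is to show that no long stretch of a trajectory has nearly constant energy. The new step is to count such stretches through the spaces of polynomials that they support. For small degrees this requires a growth inequality for these spaces. We derive it from an argument of Petridis [13] (see Lecouvey [14] for linear versions) and an inequality of Talagrand [15].

Section II contains the definitions, and Section III proves the main theorem. Section IV treats perturbations of arbitrary landscapes and the random energy model. Gaussian estimates are collected in Appendix A and rank estimates in Appendix B.

*Notation:* Logarithms are natural, $\mathbf B=\{-1,1\}$, and $u_I=\prod_{i\in I}u_i$. Products of states are taken coordinatewise. States are adjacent if they differ in one coordinate, and connectedness refers to this adjacency. We write $\operatorname{osc}_X F=\max_X F-\min_X F$. Throughout, $n$ is sufficiently large, and "with high probability" means with probability tending to one as $n\to\infty$. Constants have not been optimized.

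## II. NETWORKS AND TRAJECTORIES

*Definition 1:* Put $p=d+1$. The *homogeneous Gaussian network of degree $d$* has independent $\mathcal N(0,1)$ weights $w_I$, indexed by the $p$-subsets of $\{1,\dots,n\}$, and energy

$$H(u)=-\sum_{|I|=p}w_Iu_I,\qquad u\in\mathbf B^n .$$

An update of node $i$ replaces $u_i$ by the sign of $\sum_{I\ni i}w_Iu_{I\setminus\{i\}}$.

Almost surely there are no ties, and an update changes the state exactly when the change lowers $H$.

*Definition 2:* A *trajectory* is a path of adjacent states along which $H$ strictly decreases. Let $T^-(u)$ and $T^+(u)$ be the least and greatest numbers of steps in a trajectory from $u$ to a fixed point. The *convergence times* are

$$T^-=\max_uT^-(u),\qquad T^+=\max_uT^+(u).$$

Under any updating rule that runs until a fixed point is reached, the number of state changes from the worst initial state lies between $T^-$ and $T^+$.

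We also use the normalized field $G=-H/\binom np^{1/2}$, which increases along trajectories. Each $G(u)$ is standard normal, so $\|G\|_\infty\le n$ with high probability.

Let $S$ be a set of $s$ nodes and put $n'=n-s$. Write $u=(z,v)$, with $z$ the part in $S$. Grouping the terms according to $J=I\cap S$ gives

$$G(z,v)=\sum_{J\subseteq S}\sigma_{|J|}\,z_J\,G_J(v),\qquad \sigma_j^2=\binom{n'}{p-j}\Big/\binom np, \tag{1}$$

where $\sigma_j=0$ for $j>p$. The $G_J$ are independent normalized fields on $\mathbf B^{n'}$, built from monomials of order $p-|J|$. The number $\sigma_{|J|}^2$ is the probability that a uniform $p$-subset meets $S$ in $J$, and

$$\frac{\sigma_{j+1}^2}{\sigma_j^2}=\frac{p-j}{n'-p+j+1}\ \ge\ \frac{p-j}{n}\qquad(0\le j<p\le n'). \tag{2}$$

*Definition 3:* For $X\subseteq\mathbf B^n$, let $V_k(X)$ be the space of restrictions to $X$ of real polynomials of degree at most $k$. Its dimension $h_k(X)$ is the *$k$-rank* of $X$. Equivalently, $h_k(X)$ is the rank of the vectors $\chi_k(x)=(x_I)_{|I|\le k}$, $x\in X$. The *$k$-closure* of $X$ consists of all states whose vector $\chi_k$ lies in the span of these vectors (cf. [19]).

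The $k$-rank is monotone, subadditive, and unchanged when $X$ is replaced by $uX$. The $k$-closure has the same $j$-rank as $X$ for $j\le k$. If $k\ge1$, it lies in every subcube containing $X$. We abbreviate

$$h(X)=h_p(X),\qquad f(X)=h_p(X)-h_{p-1}(X).$$

The function $f$ is also monotone, because restriction to a subset maps $V_p(X)/V_{p-1}(X)$ onto the corresponding quotient.

Finally, set

$$\lambda=\log\frac nd,\qquad \mu=\min\Big\{d,\frac{\log n}{\log\lambda}\Big\},\qquad \Lambda=\frac{\mu\lambda}2. \tag{3}$$

If $D\le d\le n/D$ with $D$ large, then $\lambda\ge\log D$, $D\le\mu\le\log n$, and $\Lambda\to\infty$.

## III. HOMOGENEOUS NETWORKS

### A. Slow Initial States

We first need a counter. Exponentially long forced ascents are known [5]–[7]. To obtain the right exponent we need one that also wastes almost none of its energy range.

*Lemma 1:* For every $m\ge1$ there is a polynomial $g$ of degree at most $6$ on $\mathbf B^{3m}$, with $|g|\le m2^{m+2}$, and a state $z^0$ with the following property. If $\|\tilde g-g\|_\infty<1/2$, then every $\tilde g$-increasing path from $z^0$ to a local maximum of $\tilde g$ has at least $2^m$ steps.

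*Proof:* Divide the coordinates into $m$ registers of three bits. In binary notation, the words $000,100,110,111,011,001$ form an induced hexagon in the cube. Call them valid, and label them $0,\dots,5$ in this order. Let $a_i$ be the label of register $i$, with $a_{m+1}=0$. When $a_i$ and $a_{i+1}$ are defined, put

$$\psi_i=(a_i-2a_{i+1})\bmod 6 .$$

Let $g=\sum_{i=1}^m g_i$, where $g_i=(2^i-1)\psi_i$ if $\psi_i$ is defined and belongs to $\{0,1,2\}$, and $g_i=-2^{m+2}$ otherwise. Each $g_i$ depends on at most six bits.

Call a state legal if the first alternative holds for every $i$. Legal states satisfy

$$0\le g\le L:=2\sum_{i=1}^m(2^i-1)<2^{m+2},$$

and all other states have $g\le-1$.

Increasing $a_i$ by one adds $1$ to $\psi_i$ and, if $i>1$, subtracts $2$ from $\psi_{i-1}$, modulo $6$. From a legal state, the result is legal exactly when $\psi_i<2$ and either $i=1$ or $\psi_{i-1}=2$. The move then increases $g$ by $(2^i-1)-2(2^{i-1}-1)=1$. Every move between legal states is such a move or its reverse.

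Consequently $g$ and $\tilde g$ have the same increasing moves at every legal state. These moves preserve legality and raise $g$ by one. Unless every $\psi_i$ equals $2$, one is available at the least $i$ with $\psi_i<2$. Starting with all $a_i=0$, every ascent therefore stops after exactly $L\ge2^m$ steps. □

The nodes outside the counter will be held in place by a large margin of stability. In the notation of (1), define the standard normal variables

$$\xi_i(v)=\binom{n'-1}{p-1}^{-1/2}\sum_{I\ni i,\ I\cap S=\emptyset}w_Iv_I,\qquad i\notin S.$$

For fixed $v$, any two of them have correlation $a=(p-1)/(n'-1)$. Let $\Gamma(v)$ be the vector of all the $\xi_i(v)$ and all the $G_J(v)$ with $1\le|J|\le k$. Let $\rho(v,v')$ be the largest correlation between a linear form in $\Gamma(v)$ and a linear form in $\Gamma(v')$. The following estimate is proved in Appendix A.

*Lemma 2:* Suppose that $s\le n/2$, $6\le p\le n/500$, and $k\le p-4$. With $q=\sum_iv_iv_i'/n'$,

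$$\rho(v,v')\le C_0(q^4+n^{-2}),$$

where $C_0$ is an absolute constant.

We use the two-function form of Gaussian hypercontractivity [17]. If events $A$ and $A'$ are determined by two jointly Gaussian vectors whose largest linear correlation is $\rho$, then

$$\boldsymbol P(A\cap A')\le\big(\boldsymbol P(A)\boldsymbol P(A')\big)^{1/(1+\rho)} . \tag{4}$$

*Proposition 1:* For every $0<\delta<1/4$ there is $D$ such that, if $D\le d\le n/D$, then with high probability at least $2^{(1-\delta)n}$ states $u$ satisfy $\log T^-(u)\ge(1-4\delta)\Lambda$.

*Proof:* Fix $\beta>0$ with $7\beta^2\le\delta/2$ and $14\beta^2C_0\le1/16$. Below, $D$ is large in terms of $\delta$ and $\beta$.

*Step 1: Parameters.* Set

$$k=\lfloor(1-\delta)\mu\rfloor,\qquad m=\Big\lfloor\frac{(1-3\delta)\Lambda}{\log2}\Big\rfloor,\qquad s=3m,$$

and fix a set $S$ of $s$ nodes. Then $6\le k\le p-4$ and $k\le s\le3k\lambda$. Also $s\to\infty$ and $s=O(\log^2n)$.

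Let $N$ be the number of sets $J\subseteq S$ with $1\le|J|\le k$. Since $\mu\log\lambda\le\log n$ and $\sigma_0^2\ge(1-2p/n)^s$,

$$N\le(9\lambda)^k\le n^{1-\delta/2},\qquad \sigma_0\ge e^{-2sp/n}\ge e^{-12\mu\lambda e^{-\lambda}}\ge n^{-\delta/8}. \tag{5}$$

The terms of (1) with $|J|>k$ have total variance

$$\nu^2\le\binom s{k+1}\Big(\frac pn\Big)^{k+1}\le(18\lambda e^{-\lambda})^{k+1},$$

so $\log(1/\nu)\ge(1-2\delta)\Lambda$. Define the step size

$$\eta=\frac{\sigma_0\,(p/2n)^3}{m2^{m+2}}.$$

We have

$$\log(s/\eta)\le(1-3\delta)\Lambda+24\Lambda e^{-\lambda}+3(\lambda+1)+\log(4ms)\le(1-2\delta)\Lambda .$$

Hence

$$\eta\ge s\nu. \tag{6}$$

Write the polynomial of Lemma 1 as $g=\sum_J\hat g(J)z_J$. For $1\le|J|\le k$, put $t_J=\eta\hat g(J)/\sigma_{|J|}$. This vanishes for $|J|>6$. By (2), $\sigma_j\ge\sigma_0(p/2n)^3$ for $j\le6$, so $|t_J|\le1$ in all cases.

*Step 2: Many frozen states prescribe the counter.* Let $A_v$ be the event that

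$$\xi_i(v)>\beta\sqrt p\quad(i\notin S),\qquad |G_J(v)-t_J|\le\frac{\eta}{10N}\quad(1\le|J|\le k).$$

Its probability $\pi$ does not depend on $v$.

As in [1], represent $\xi_i$ as $\sqrt a\,X^0+\sqrt{1-a}\,X^i$ with independent standard normal variables. The first group of conditions holds if $X^0\ge3\beta\sqrt n$ and every $X^i>-\beta\sqrt p$. For large $D$ this has probability at least $e^{-6\beta^2n}$. The second group is independent of the first. Its probability is at least $(\eta/100N)^N$, which is $e^{-o(n)}$ by (5) and the bound $\log(1/\eta)=O(\log^2n)$. Thus $\pi\ge e^{-7\beta^2n}$.

Let $\Xi$ count the $v$ for which $A_v$ holds. By (4), $\boldsymbol P(A_v\cap A_{v'})\le\pi^{2-2\rho(v,v')}$. Lemma 2 therefore gives

$$\frac{\boldsymbol E\,\Xi^2}{(\boldsymbol E\,\Xi)^2}\le e^{1/n}\,\boldsymbol E\,e^{n'q^4/8},$$

where $q$ is the average of $n'$ independent fair signs. Now $n'q^4\to0$ in probability, and the standard bound $\boldsymbol E e^{n'q^2/4}\le\sqrt2$ gives uniform integrability. The right side tends to one, so $\Xi/\boldsymbol E\,\Xi\to1$ in probability.

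*Step 3: The counter runs undisturbed.* Fix $v$ and condition on $A_v$. The terms of (1) with $|J|>k$ are independent of $A_v$. By (6), their sum has absolute value at most $\eta/10$ for all $z$, except with probability at most $2^{s+1}e^{-s^2/200}=o(1)$. In that case, for a constant $c(v)$,

$$|G(z,v)-c(v)-\eta g(z)|\le\eta/5\qquad\text{for all }z. \tag{7}$$

For $i\notin S$, half the decrease in $G$ caused by reversing node $i$ equals

$$\sigma_0\sqrt{p/n'}\,\xi_i(v)+R_i(z),\qquad R_i(z)=\binom np^{-1/2}\sum_{I\ni i,\ I\cap S\ne\emptyset}w_Iu_I .$$

The first term exceeds $\sigma_0\beta p/\sqrt n$. The variable $R_i(z)$ is independent of the $\xi$'s and has variance at most $sp^2/n^2$. Its covariance with $G_J(v)$ is $z_J\sigma_{|J|}(p-|J|)/n'$.

On $A_v$ the prescribed $G_J(v)$ have absolute value at most $2$. Since $\sum_J\sigma_{|J|}^2=1$, the Cauchy–Schwarz inequality and (5) bound the conditional mean of $R_i(z)$ given $\Gamma(v)$, in absolute value, by

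$$2p\sqrt N/n'=o(\sigma_0p/\sqrt n).$$

Conditioning on $\Gamma(v)$ does not increase the variance. The conditional probability that some node outside $S$ is unstable at some state $(z,v)$ is therefore at most

$$n2^s\exp\big(-\sigma_0^2\beta^2n/(8s)\big)=o(1).$$

By Markov's inequality and Step 2, with high probability at least $\frac12\boldsymbol E\,\Xi\ge2^{(1-\delta)n}$ values of $v$ satisfy (7) and keep all nodes outside $S$ stable for every $z$. For each of them, Lemma 1 gives $T^-(z^0,v)\ge2^m\ge e^{(1-4\delta)\Lambda}$. □

### B. Networks of Large Degree

From now on put

$$r=\lfloor n/8\rfloor,\qquad \Delta_k=(8n/p)^{k/2}.$$

Lemma 3 says that large sets have large rank; sharper forms are known [18], and Appendix B gives a short proof. Lemma 4, proved in Appendix A, says that the energy is rarely almost constant on a set of large rank.

*Lemma 3:* If $|X|\ge3^t$, then $h_k(X)\ge\binom tk$.

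*Lemma 4:* Let $1\le k\le p\le n/2$. Let $Y$ consist of $r$ states that agree outside at most $r$ coordinates, with $h_k(Y)=r$. For every deterministic function $F$ and every $\epsilon>0$,

$$\boldsymbol P\big\{\operatorname{osc}_Y(F+G)\le\epsilon,\ \|G\|_\infty\le n\big\}\le3^n\big(2\sqrt n\,\Delta_k\,\epsilon\big)^{r-1}.$$

*Proposition 2:* Let $1\le k\le p\le n/2$, and let $F:\mathbf B^n\to\mathbb R$ be deterministic. With high probability, uniformly in $k$, $p$, and $F$, every path along which $F+G$ strictly increases has at most

$$(1+\operatorname{osc}F)\;n^5\;9^{\,kn^{1/k}}\,(8n/p)^{k/2}$$

steps.

*Proof:* Put $M=3^{\lceil kn^{1/k}\rceil}$ and $\epsilon=1/(n^3M\Delta_k)$. By Lemma 3 and the inequality $\binom tk\ge(t/k)^k$, any $M$ states have $k$-rank at least $n$.

Consider sequences $y_1,\dots,y_r$ in which each $y_{i+1}$ lies outside the $k$-closure of its predecessors but is adjacent to a state of that closure. The closure has rank $i<n$, so it has fewer than $M$ elements. There are therefore at most $2^n(nM)^{r-1}$ such sequences.

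Each new term adds at most one nonconstant coordinate, so Lemma 4 applies. The probability that $\|G\|_\infty\le n$ and that $F+G$ oscillates by at most $\epsilon$ on one of these sequences is at most

$$6^n(2n^{-3/2})^{r-1}=o(1).$$

Every path through $M$ distinct states contains such a sequence, namely the first $r$ states that raise its $k$-rank. Hence, with high probability, $F+G$ gains more than $\epsilon$ over any $M$ consecutive states of an increasing path. The number of steps is then at most $M\big(1+(\operatorname{osc}F+2n)/\epsilon\big)$, which is within the stated bound. □

### C. Networks of Small Degree

For degrees well below $\log n/\log\log n$, the factor $9^{kn^{1/k}}$ is too large, and sets of rank far below $n$ must be controlled. On such a set the frozen nodes can adjust the interactions of order less than $p$. They cannot adjust those of order $p$, which is the content of the next lemma (Appendix A).

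*Lemma 5:* Let $h=h(Y)\le n$, and suppose that the states of $Y$ agree outside at most $h$ coordinates. For every $\epsilon>0$,

$$\boldsymbol P\big\{\operatorname{osc}_{uY}H\le\epsilon\ \text{ for some }u\in\mathbf B^n\big\}\le n^h\epsilon^{f(Y)}.$$

Thus the troublesome sets are those with a small ratio $f/h$. Our main lemma, proved in Appendix B, finds a much simpler set inside each of them.

*Lemma 6:* Let $j$ be an integer with $6\le j\le p-1$. If $X$ is nonempty and connected and

$$f(X)<\frac{j}{210\,p}\,h(X),$$

then $X$ has a connected subset $X''$ with $|X''|\ge|X|/2^{j+4}$ and $h(X'')\le h(X)/2+1$.

In the rest of this subsection, $p_0\le p\le\log n$, where $p_0$ is a large absolute constant, and

$$\theta=\frac{14000}{\log p}\le1,\qquad \epsilon=n^{-\theta p},\qquad \ell_0=\big\lceil n^{\sqrt p}\,\big\rceil .$$

There are too many connected sets for a direct union bound in Lemma 5. We therefore replace each by one that has a short description.

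*Lemma 7:* With high probability, the following holds for every integer $\ell\in[n,\ell_0]$. If $X$ is connected, $|X|\ge\ell$, and $\operatorname{osc}_XH\le\epsilon$, then there is a connected set $X'$ with $|X'|\ge\ell$ and

$$\operatorname{osc}_{X'}H\le\operatorname{osc}_XH+\frac\epsilon n,\qquad h(X')\le\min\{h(X),n\},\qquad f(X')\le\frac{25\log\ell}{\theta p\log n}\,h(X').$$

*Proof:* Say that a list $Y$ of states *determines* $x$ if

$$\chi_p(x)=\sum_{y\in Y}c_y\,\chi_p(y)\quad\text{for some }c\text{ with }\|c\|_2\le n. \tag{8}$$

*Step 1: Lists are short.* Suppose that a list has $p$-rank $h\le r$ and that no entry is determined by its predecessors. A standard determinant argument shows that it has fewer than $2h$ entries.

Indeed, suppose otherwise, and keep the first $2h$ entries, of rank $h'\le h$. Evaluate a monomial basis on them to get vectors $b_i\in\mathbf B^{h'}$ with the same linear relations as the vectors $\chi_p(y_i)$. Start with the matrix $\Omega=\sum b_ib_i^{\mathsf T}$, summed over the $h'$ entries that raise the rank. Its determinant is at least one.

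Add the remaining terms $b_ib_i^{\mathsf T}$ in order. Each multiplies the determinant by $1+b_i^{\mathsf T}\Omega^{-1}b_i$. The quadratic form is the least squared norm of coefficients expressing $b_i$ through the vectors already included. Such an expression cannot involve later entries, since these are independent modulo the earlier ones. So the quadratic form exceeds $n^2$.

The final determinant is thus at least $n^{2h}$. But the final trace is $2hh'$, so the determinant is at most $(2h)^{h'}\le n^h$, a contradiction.

*Step 2: Exploration.* Put $\zeta=\epsilon/n^4$ and choose $y_1\in X$. Let $[b_-,b_+]$ be the smallest interval with endpoints in $\zeta\mathbb Z$ that contains the values of $H-H(y_1)$ on $X$. We build a list $Y\subseteq X$, starting from $y_1$. With each entry $y$ we store the number $b(y)$ obtained by rounding $H(y)-H(y_1)$ down to $\zeta\mathbb Z$.

For a determined state $x$, take the coefficients of least norm in (8) and put $\hat b(x)=\sum_yc_yb(y)$. Our lists will have at most $n$ entries by Step 1. Since $H-H(y_1)$ has degree at most $p$,

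$$|\hat b(x)-(H(x)-H(y_1))|\le n^{3/2}\zeta\le\epsilon/n^2. \tag{9}$$

Let $C(Y)$ be the connected component of $y_1$ in the set of determined states with

$$b_--\epsilon/n^2\le\hat b(x)\le b_++\epsilon/n^2 .$$

Let $X(Y)$ be the component of $y_1$ in the set of determined states of $X$. By (9), $X(Y)\subseteq C(Y)$.

Stop if $h(Y)=r$ or $|C(Y)|\ge\ell$. Otherwise $X(Y)\ne X$. In that case append a state of $X\setminus X(Y)$ adjacent to $X(Y)$; it is necessarily undetermined. By Step 1 the procedure ends.

The set $X(Y)$ grows with $Y$ and always contains $Y$. Each new entry adds at most one nonconstant coordinate, and raises the rank if it does. Hence the states of $Y$ agree outside at most $h(Y)$ coordinates.

*Step 3: Counting.* The *record* of a list consists of $b_-$, $b_+$, and the sequence of pairs $(y_1y,\,b(y))$, $y\in Y$. Relation (8) is unchanged when all states are multiplied by $y_1$. The record therefore specifies the set $y_1C(Y)$, without reference to $H$.

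If the procedure continues, this set has fewer than $\ell$ elements. There are then at most $n\ell$ choices for the next translated state, and at most $n^5$ for its stored number. Over all possible $H$ and $X$, at most $n^{10}(n^6\ell)^{t-1}\le\ell^{10t}$ records of length $t$ can arise. By Step 1, at most $\ell^{20h}$ records have rank $h$.

For each record of rank $r$ and each $y_1$, apply Lemma 4 with $k=p$ to $r$ independent entries. Since $\Delta_p\le8^{p/2}\binom np^{1/2}$, the probability that $\|G\|_\infty\le n$ and some exploration reaches rank $r$ is at most

$$\ell_0^{20r+1}\,6^n\big(2\sqrt n\,8^{p/2}\epsilon\big)^{r-1}\le6^nn^{-(r-1)}=o(1).$$

Here we used $8^{p/2}\le n^{p/\log p}$ and $p\ge p_0$.

By Lemma 5, the probability that some exploration produces a list with $\epsilon^{f(Y)}\le\ell^{-25h(Y)}$ is at most

$$\sum_{\ell\ge n}\sum_{h\ge1}\ell^{20h}n^h\ell^{-25h}=o(1).$$

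Outside these events, every exploration ends with $|C(Y)|\ge\ell$ and $f(Y)\log(1/\epsilon)\le25h(Y)\log\ell$. Take $X'=C(Y)$. It lies between $Y$ and the $p$-closure of $Y$, so $h(X')=h(Y)$ and $f(X')=f(Y)$. By (9), its oscillation exceeds that of $X$ by at most $2\zeta+4\epsilon/n^2\le\epsilon/n$. □

*Proposition 3:* There is an absolute constant $C$ such that, if $p_0\le p\le\log n$, then with high probability

$$T^+\le n^{\,p/2+Cp/\log p}.$$

*Proof:* Assume the conclusion of Lemma 7 and $\|G\|_\infty\le n$. Put $t_*=\lceil\log_2n\rceil$, and for $0\le t<t_*$ define

$$j_t=\Big\lceil\frac{6000\log\ell_t}{\theta\log n}\Big\rceil,\qquad \ell_{t+1}=\big\lceil\ell_t/2^{\,j_t+4}\big\rceil .$$

As long as $\ell_t\ge n$,

$$\log\ell_{t+1}\ge\Big(1-\frac{4200}{\theta\log n}\Big)\log\ell_t .$$

Since $\theta\log n\to\infty$ and $t_*\le1.5\log n$, a product of at most $t_*$ such factors is at least $e^{-7000/\theta}=p^{-1/2}$. By induction, $n\le\ell_t\le\ell_0$ for all $t\le t_*$. In particular $j_t\ge6$, and $j_t=O(\sqrt p\log p)$ is at most $p-1$.

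Suppose that $X_0$ is a connected set of at least $\ell_0$ states with $\operatorname{osc}_{X_0}H\le\epsilon/2$. Given $X_t$, apply Lemma 7 with $\ell=\ell_t$. The resulting set satisfies $f\le j_th/(240p)$, so Lemma 6 applies to it and yields a connected set $X_{t+1}$. Inductively, for $1\le t\le t_*$,

$$|X_t|\ge\ell_t,\qquad \operatorname{osc}_{X_t}H\le\frac\epsilon2+\frac{t\epsilon}n\le\epsilon,\qquad h(X_t)\le2+\frac n{2^t}.$$

At $t=t_*$ we have at least $n$ states of rank at most $3$. This contradicts Lemma 3 with $k=1$.

Thus $H$ falls by more than $\epsilon/2$ over any $\ell_0$ consecutive states of a trajectory. Since $\operatorname{osc}H\le2n^{1+p/2}$,

$$T^+\le\ell_0\big(1+4n^{1+p/2}/\epsilon\big)\le n^{\,p/2+\theta p+\sqrt p+2}.\qquad\square$$

### D. The Convergence Time

The three propositions combine to give the main theorem.

*Theorem 1:* For every $\delta>0$ there is $D$ with the following property. Let $D\le d_n\le n/D$, and define $\Lambda$ by (3). With high probability, the homogeneous Gaussian network of degree $d_n$ satisfies

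$$(1-\delta)\Lambda\le\log T^-\le\log T^+\le(1+\delta)\Lambda,$$

and at least $2^{(1-\delta)n}$ initial states $u$ have $\log T^-(u)\ge(1-\delta)\Lambda$.

*Proof:* It suffices to prove this for small $\delta$, with an absolute multiple of $\delta$ in the conclusion. Proposition 1 gives the lower bounds. For the upper bound, put $\kappa=\log n/\log\lambda$ and $k=\lceil(1+\delta)\kappa\rceil$, and note that $\kappa\to\infty$.

*Case 1: $k\le p$.* Then $\mu=\kappa$ and $n^{1/k}\le\lambda^{1/(1+\delta)}$. Proposition 2 with $F=0$ gives

$$\log T^+\le5\kappa\log\lambda+k\lambda^{1/(1+\delta)}\log9+\frac k2(\lambda+\log8).$$

For large $D$ this is at most $(1+2\delta)\Lambda$.

*Case 2: $k>p$.* For large $D$ we have $p\le\log n$ and $p\le(1+2\delta)\mu$. In particular $\lambda\sim\log n$. Proposition 3 gives

$$\log T^+\le\Big(1+\frac{2C}{\log p}\Big)\frac p2\log n\le(1+3\delta)\Lambda.\qquad\square$$

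*Corollary 1:* If $d_n\to\infty$ and $d_n=o(n)$, then $(\log T^\pm)/\Lambda\to1$ in probability. In particular, for every fixed $A$, with high probability $T^->n^A$.

*Proof:* The first claim follows from Theorem 1. For the second, $2\Lambda/\log n$ is the smaller of $\lambda/\log\lambda$ and $d\lambda/\log n$. The former tends to infinity. The latter is at least $d/2$ if $d\le\sqrt n$, and at least $\sqrt n/\log n$ otherwise. □

*Corollary 2:* If $d_n\sim\gamma n$ with $0<\gamma<1/2$, then $T^+\le n^{C(\gamma)}$ with high probability, for a constant $C(\gamma)$.

*Proof:* Take $k=\lceil\log n\rceil$ and $F=0$ in Proposition 2. □

By Theorem 1, the best exponent in Corollary 2 is asymptotic to $\log(1/\gamma)/(2\log\log(1/\gamma))$ as $\gamma\to0$. Table I shows the rise and fall of the convergence time.

**TABLE I. Convergence time from the worst initial state (with high probability)**

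| Degree | $T^-$ and $T^+$ |
|---|---|
| $d=1$ | at most polynomial, by [10] |
| $d\to\infty$, $\ d\le\log n/\log\log n$ | $n^{(1/2+o(1))d}$ |
| $d\ge\log n/\log\log n$, $\ d=n^{\alpha+o(1)}$, $\ 0\le\alpha<1$ | $\exp\{(1-\alpha+o(1))\log^2n/(2\log\log n)\}$ |
| $d\sim\gamma n$, $\ 0<\gamma<1/2$ | at most $n^{C(\gamma)}$ |
| random energy model | less than $4n$ |

## IV. OTHER ENERGY LANDSCAPES

### A. Perturbed Landscapes

Proposition 2 makes no assumption on the degree of $F$. Gaussian interactions of slowly growing degree therefore remove exponentially long trajectories from any landscape of polynomial range.

*Theorem 2:* Fix $A,\delta>0$, and let $(1+\delta)\log n/\log\log n\le d_n\le n/2-1$. Let $F_n:\mathbf B^n\to\mathbb R$ be independent of $G$, with $\operatorname{osc}F_n\le n^A$ with high probability. Then, with high probability, every path along which $F_n+G$ is strictly monotone has at most

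$$\exp\Big\{(1+\delta+o(1))\frac{\log^2n}{2\log\log n}\Big\}$$

steps.

*Proof:* Reversing a path if necessary, we may assume that it is increasing. Condition on $F_n$ and apply Proposition 2 with $k=\lceil(1+\delta)\log n/\log\log n\rceil$. Since $n^{1/k}=o(\log n)$, the logarithm of the bound is at most $(1+o(1))(k/2)\log n$. □

For these degrees the bound covers the nonhomogeneous Gaussian networks of [1]. After division by $\binom np^{1/2}$, their lower order terms have variance at most $n$ at each state, and so have oscillation at most $n^2$ with high probability.

### B. Random Energy Model

For comparison we recall a standard count. Suppose that the $2^n$ energies are independent with a common continuous distribution. A given self-avoiding path of $t$ steps is decreasing with probability $1/(t+1)!$. The expected number of trajectories with $4n$ steps is therefore at most

$$\frac{2^nn^{4n}}{(4n)!}\le\big(2(e/4)^4\big)^n\to0 .$$

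Hence $T^+<4n$ with high probability. By Corollary 1, the random energy model underestimates the worst-case convergence time by a superpolynomial factor whenever $d\to\infty$ and $d=o(n)$.

## V. CONCLUSION

We have determined, to first order in the exponent, the worst-case convergence time of homogeneous Gaussian networks when both $d$ and $n/d$ are large. At this precision the order of updates makes no difference. The slow states can be found next to states with a large margin of stability, where most nodes stay frozen while a few run a counter. Up to degree about $\log n/\log\log n$, the counter is limited by the interactions of highest order. Beyond that degree it is limited by the information that the frozen nodes can hold.

Several questions remain open. The slow initial states constructed here are exponentially numerous, but they form a vanishing fraction of the cube, and we have not determined the convergence time from a uniformly chosen state. The exact exponent at a fixed degree is unknown, as is the true size of the error term in Proposition 3. The lower bound has been proved only for homogeneous networks with Gaussian weights.

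## APPENDIX A
## GAUSSIAN ESTIMATES

*Proof of Lemma 2:* For $y\in\mathbf B^M$ with coordinate average $\bar y$, let $K_j(y)$ be the average of $y_I$ over the $j$-subsets $I$. We first derive a bound of a known type (cf. [20]).

Put $\alpha=j/M$ and $R=\alpha/(|\bar y|+\sqrt\alpha)$. For complex $t$ with $|t|=R$, the arithmetic–geometric mean inequality gives

$$\Big|\prod_i(1+ty_i)\Big|^2\le(1+R^2+2|\bar y|R)^M\le e^{2j}.$$

The coefficient of $t^j$ in the product is $\binom MjK_j(y)$. Cauchy's estimate and $\binom Mj\ge\alpha^{-j}$ yield

$$|K_j(y)|\le\big(e|\bar y|+e\sqrt{j/M}\big)^j .$$

If $|\bar y|\le1/12$ and $4\le j\le M/200$, the base is at most $1/2$. Keeping four factors and bounding the others by $1/2$, we obtain

$$(j+2)\,|K_j(y)|\le C_1(\bar y^4+M^{-2}), \tag{10}$$

with $C_1$ absolute.

If $|q|>1/13$, the lemma follows from $\rho\le1$. Otherwise put $y=vv'$. The vector $\xi$ and the individual fields $G_J$ depend on disjoint sets of weights, so they can be treated separately. The correlation of $G_J(v)$ with $G_J(v')$ is $K_{p-|J|}(y)$, and (10) applies.

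The covariance matrix of $\xi(v)$ has least eigenvalue $1-a\ge1/2$. The cross-covariance matrix of $\xi(v)$ and $\xi(v')$ is symmetric. Its diagonal entries are $\pm K_{p-1}$ and its other entries are $\pm aK_{p-2}$, evaluated at $y$ with one or two coordinates deleted. Its operator norm is at most its largest absolute row sum, which is at most $p$ times the largest of these values $|K|$. Deleting two coordinates changes the average by $O(1/n)$, so (10) completes the proof. □

*Proof of Lemma 4:* Let $S$ be the set of nonconstant coordinates of $Y$, so that $s\le n/8$. For $J\subseteq S$ put $e_J=(y_J)_{y\in Y}$. By (1), the covariance matrix of $G$ on $Y$ is $\Sigma=\sum_J\sigma_{|J|}^2e_Je_J^{\mathsf T}$.

Choose a family $\mathcal L$ of $r$ subsets of $S$, each of size at most $k$, whose vectors $e_L$ are independent. Their determinant is a nonzero integer. For each $J$, the vectors $e_{L\triangle J}$, $L\in\mathcal L$, have the same determinant up to sign. Now

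$$\Sigma=\frac1r\sum_{J\subseteq S}\ \sum_{L\in\mathcal L}\sigma^2_{|L\triangle J|}\,e_{L\triangle J}\,e_{L\triangle J}^{\mathsf T}.$$

By Minkowski's inequality, $\det^{1/r}$ is superadditive on positive semidefinite matrices. Hence

$$(\det\Sigma)^{1/r}\ge\frac1r\sum_Ja_J,\qquad a_J=\min_{L\in\mathcal L}\sigma^2_{|L\triangle J|}.$$

We claim that $\sum_Ja_J\ge(p/8n)^k$.

*Case 1: $k\le p/2$.* A uniform $p$-subset meets $S$ in at most $p/8$ elements on average. So the sets with $|J|\le p/4$ carry at least half of the total $\sum_J\sigma^2_{|J|}=1$. For $j\le3p/4$, the ratio in (2) lies between $p/4n$ and $4/3$. Thus $a_J\ge\sigma_{|J|}^2(p/4n)^k$ whenever $|J|\le p/4$, and the claim follows.

*Case 2: $k>p/2$.* Here $\sigma_0^2\ge(3/4)^p\ge(9/16)^k$. By (2) and $p(p-1)\cdots(p-j+1)\ge(p/e)^j$,

$$a_\emptyset\ge\big(9p/(16en)\big)^k\ge(p/8n)^k .$$

The density of $G$ on $Y$ is therefore at most $(\sqrt n\,\Delta_k)^r$. The event in the lemma confines this vector to a set of volume at most $2n(2\epsilon)^{r-1}$. Finally, $\Delta_k\le(8n/p)^{p/2}\le2^n$, so $2n^{3/2}\Delta_k\le3^n$. □

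*Proof of Lemma 5:* After translation we may assume that $Y$ contains $(1,\dots,1)$. Let $S$ be its set of nonconstant coordinates, and write $f=f(Y)$; we may assume $f\ge1$. Fix the restriction of $u$ to $S$, for which there are at most $2^h$ choices. Whatever the other coordinates of $u$ may be,

$$H(uy)-H(u)=Q(y)-\sum_{I\subseteq S,\ |I|=p}w_Iu_I\,y_I\qquad(y\in Y)$$

for some $Q\in V_{p-1}(Y)$.

Choose a basis of $V_{p-1}(Y)$ consisting of monomials in the coordinates of $S$. Extend it to a basis of $V_p(Y)$ by $f$ such monomials of degree $p$. Choose $h$ points of $Y$ at which the evaluation matrix $A$ is nonsingular. Condition on all weights except those of the $f$ added monomials.

If $\operatorname{osc}_{uY}H\le\epsilon$, then these $f$ weights, up to fixed signs, lie in a fixed translate of the projection of $A^{-1}[-\epsilon,\epsilon]^h$ onto the last $f$ coordinates. This projection is a zonotope. Its volume is $(2\epsilon)^f$ times the sum of the absolute $f\times f$ minors of the last $f$ rows of $A^{-1}$.

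By Jacobi's identity, each such minor is, up to sign, a complementary minor of $A$ divided by the nonzero integer $\det A$. By Hadamard's inequality it is at most $h^{h/2}$ in absolute value. There are at most $2^h$ minors, and the Gaussian density is at most $2^{-f}$. The total probability is at most $4^hh^{h/2}\epsilon^f\le n^h\epsilon^f$. □

## APPENDIX B
## RANK ESTIMATES AND THE MAIN LEMMA

*Proof of Lemma 3:* The cases $t=0$ and $k=0$ are clear. Suppose that a coordinate splits a set into parts $P$ and $P'$. Multiplying by the linear function that vanishes on $P$ shows that

$$h_k(P\cup P')\ge h_k(P)+h_{k-1}(P').$$

Starting from $X$, repeatedly split by a nonconstant coordinate and discard the smaller part. Stop when the remainder $P$ first has at most $2|X|/3$ elements. Then $P$ and $X\setminus P$ both have at least $3^{t-1}$ elements. The displayed inequality and subadditivity give $h_k(X)\ge h_k(P)+h_{k-1}(X\setminus P)$. Induction and Pascal's rule finish the proof. □

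We use the following case of Talagrand's inequality [15, Theorem 3.1.1]. Let $\mathcal A$ be a nonempty family of subsets of a finite set, and let $\omega$ be a uniform random subset. Let $\tau(\omega)$ be the minimum, over $\omega_1,\omega_2\in\mathcal A$, of the number of elements at which $\omega$ differs from both $\omega_1$ and $\omega_2$. Then

$$\boldsymbol E\,2^{\tau(\omega)}\le\boldsymbol P(\mathcal A)^{-2}. \tag{11}$$

*Lemma B.1:* Let $j\ge1$ be an integer and put $\mathcal A^*=\{\omega:\tau(\omega)\le2j+1\}$.

a) If $\boldsymbol P(\mathcal A)\ge2^{-j}$, then $\boldsymbol P(\mathcal A^*)\ge3/4$.

b) If $\boldsymbol P(\mathcal A)<2^{-j}$, then $\boldsymbol P(\mathcal A^*)\ge2^{j-2}\boldsymbol P(\mathcal A)$.

*Proof:* Part a) is Markov's inequality applied to (11).

For b), reveal $\omega$ one element at a time, and stop when the conditional probability of $\mathcal A$ first reaches $2^{-j}$. A step can at most double this probability, so at the stop it is less than $2^{1-j}$. A stop always occurs on $\mathcal A$. Hence a stop has probability at least $2^{j-1}\boldsymbol P(\mathcal A)$. Now apply a) to the elements not yet revealed. □

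For subspaces $U,U'$ of $\mathbb R^Z$, write $UU'$ for the span of their pointwise products. Write $\operatorname{supp}U$ for the set of points at which some member of $U$ is nonzero. The next lemma is the growth inequality.

*Lemma B.2:* Let $Z\subseteq\mathbf B^n$ be nonempty, and let $1\le j\le k$ be integers. Suppose that every subspace $U\subseteq V_k(Z)$ satisfies $|\operatorname{supp}U|\ge2^j\dim U$. Then

$$h_{k+1}(Z)\ge2^{(j-3)/(9k)}\,h_k(Z).$$

*Proof:* Write $V_i=V_i(Z)$. Choose a nonzero subspace $W\subseteq V_k$ that minimizes $K=\dim(WV_1)/\dim W$. Then $h_{k+1}(Z)\ge Kh_k(Z)$.

*Step 1: An upper bound on growth.* Following Petridis [13], let $u_1,u_2,\dots$ be nowhere vanishing functions, and let $C_t$ be the span of the first $t$ of them. We claim that

$$\dim(WV_1C_t)\le K\dim(WC_t).$$

Put $W_t=\{w\in W:wu_t\in WC_{t-1}\}$. Then

$$\dim(WC_t)-\dim(WC_{t-1})=\dim W-\dim W_t .$$

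The space $W_tV_1u_t$ lies in both $WV_1C_{t-1}$ and $WV_1u_t$. Therefore

$$\dim(WV_1C_t)-\dim(WV_1C_{t-1})\le\dim(WV_1)-\dim(W_tV_1)\le K(\dim W-\dim W_t),$$

by the minimality of $K$. Summing proves the claim.

Each $V_i$ is spanned by monomials, which vanish nowhere. Hence $\dim(WV_{i+1})\le K\dim(WV_i)$, and $\dim(WV_{9k})\le K^{9k}\dim W$. It remains to show that

$$\dim(WV_{9k})\ge2^{j-3}\dim W. \tag{12}$$

*Step 2: Removing isolated points.* Suppose that (12) fails. Delete from $Z$ every point whose indicator function lies in $WV_{9k}$, and call the remaining set $Z'$. Fewer than $2^{j-3}\dim W$ points are deleted.

By hypothesis, the members of $W$ supported on the deleted points form a space of dimension less than $\frac18\dim W$. So the restriction $W'$ of $W$ to $Z'$ has $\dim W'\ge\frac12\dim W$. From now on all functions are restricted to $Z'$. No indicator of a point of $Z'$ lies in $W'V_{9k}$. Otherwise, subtracting multiples of the indicators of deleted points would show that this point had been deleted too.

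*Step 3: Counting pivots.* We average Gaussian elimination over orderings of the points, a device used in another setting by Bartholdi [16]. Order $Z'$ lexicographically, choosing independently and uniformly for each coordinate which sign comes first.

For $x\in Z'$, let $Z_i(x)$ be the set of points of $Z'$ whose first disagreement with $x$ is at coordinate $i$. The predecessors of $x$ form the set $\bigcup_{i\in\omega}Z_i(x)$, where $\omega$ is a uniform subset of $\{1,\dots,n\}$.

For a subspace $U$, let $\mathcal A_U(x)$ be the family of those $\omega$ for which some member of $U$ vanishes on this union but not at $x$. In every ordering, exactly $\dim U$ points are the first nonzero position of a member of $U$. Hence

$$\dim U=\sum_{x\in Z'}\boldsymbol P(\mathcal A_U(x)). \tag{13}$$

Fix $x$ such that $\mathcal A=\mathcal A_{W'}(x)$ is nonempty. If $\omega\in\mathcal A^*$, then $\omega\subseteq\omega_1\cup\omega_2\cup L$, with $\omega_1,\omega_2\in\mathcal A$ and $|L|\le2j+1$. Let $\phi_1,\phi_2\in W'$ be witnesses for $\omega_1,\omega_2$. The function

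$$y\mapsto\phi_1(y)\,\phi_2(y)\prod_{i\in L}(1+x_iy_i)$$

is a witness for $\omega$, and it lies in $W'V_{k+2j+1}$.

If $\boldsymbol P(\mathcal A)\ge2^{-j}$, then by Lemma B.1 a) the family $\mathcal A^*$ contains a set and its complement. The product of their witnesses is a nonzero multiple of the indicator of $x$. It lies in $W'V_{3k+4j+2}\subseteq W'V_{9k}$, which Step 2 excludes.

Thus Lemma B.1 b) applies at every such $x$. Summing by (13),

$$\dim(W'V_{9k})\ge2^{j-2}\dim W'\ge2^{j-3}\dim W .$$

Restriction cannot increase dimension, so (12) holds after all. □

*Proof of Lemma 6:* Put $N=2^{j+3}$, $h=h(X)$, and $b=\lfloor|X|/(2N)\rfloor$. If $b=0$, a single point serves as $X''$.

Otherwise take a rooted spanning tree of $X$, and choose a deepest vertex with at least $b$ proper descendants. The subtree of each of its children has at most $b$ vertices. Some union of these subtrees therefore has between $b$ and $2b-1$ vertices. Remove it and repeat.

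This produces disjoint sets $X_1,\dots,X_N$. Each becomes connected when one further point of $X$ is added, and then has at least $b+1>|X|/2^{j+4}$ points. If some $h(X_i)\le h/2$, we are done.

Suppose instead that every $h(X_i)>h/2$. Since $f(X_i)\le f(X)\le h/4$, we have $h_{p-1}(X_i)\ge h/4$ for every $i$.

Start with $Z=X$. Whenever a subspace $U\subseteq V_{p-1}(Z)$ has $|\operatorname{supp}U|<2^j\dim U$, delete its support from $Z$. This lowers $h_{p-1}(Z)$ by at least $\dim U$, so at most $2^jh$ points are deleted in all. Some $X_i$ loses at most $2^jh/N=h/8$ points. The final set therefore has $h_{p-1}(Z)\ge h/8>0$, and it satisfies the hypothesis of Lemma B.2 with $k=p-1$. Since $j\ge6$,

$$f(X)\ge f(Z)\ge\big(2^{(j-3)/(9p)}-1\big)\frac h8\ge\frac{(j-3)\log2}{72\,p}\,h\ge\frac{j}{210\,p}\,h .$$

This contradicts the assumption on $f(X)$. □

## REFERENCES

[1] P. Baldi and S. S. Venkatesh, "Random interactions in higher order neural networks," *IEEE Trans. Inform. Theory*, vol. 39, pp. 274–283, 1993.

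[2] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Natl. Acad. Sci. USA*, vol. 79, pp. 2554–2558, 1982.

[3] B. Derrida, "Random-energy model: Limit of a family of disordered models," *Phys. Rev. Lett.*, vol. 45, pp. 79–82, 1980.

[4] D. J. Gross and M. Mézard, "The simplest spin glass," *Nucl. Phys.*, vol. B240, pp. 431–452, 1984.

[5] A. Haken and M. Luby, "Steepest descent can take exponential time for symmetric connection networks," *Complex Systems*, vol. 2, pp. 191–196, 1988.

[6] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Comput.*, vol. 20, pp. 56–87, 1991.

[7] L. Michel and A. Scott, "Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut," arXiv:2310.19594, 2024.

[8] M. Etscheid and H. Röglin, "Smoothed analysis of local search for the maximum-cut problem," *ACM Trans. Algorithms*, vol. 13, 2017.

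[9] X. Chen, C. Guo, E. V. Vlatakis-Gkaragkounis, M. Yannakakis, and X. Zhang, "Smoothed complexity of local max-cut and binary max-CSP," in *Proc. 52nd ACM Symp. Theory of Computing*, 2020.

[10] O. Angel, S. Bubeck, Y. Peres, and F. Wei, "Local max-cut in smoothed polynomial time," in *Proc. 49th ACM Symp. Theory of Computing*, 2017.

[11] A. Bibak, C. Carlson, and K. Chandrasekaran, "Improving the smoothed complexity of FLIP for max cut problems," *ACM Trans. Algorithms*, vol. 17, 2021.

[12] Y. Giannakopoulos, A. Grosz, and T. Melissourgos, "On the smoothed complexity of combinatorial local search," arXiv:2211.07547, 2024.

[13] G. Petridis, "New proofs of Plünnecke-type estimates for product sets in groups," *Combinatorica*, vol. 32, pp. 721–733, 2012.

[14] C. Lecouvey, "Plünnecke and Kneser type theorems for dimension estimates," *Combinatorica*, vol. 34, pp. 331–358, 2014.

[15] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, pp. 73–205, 1995.

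[16] L. Bartholdi, "On amenability of group algebras, I," *Israel J. Math.*, vol. 168, pp. 153–165, 2008.

[17] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, pp. 211–227, 1973.

[18] P. Keevash and B. Sudakov, "Set systems with restricted cross-intersections and the minimum rank of inclusion matrices," *SIAM J. Discrete Math.*, vol. 18, pp. 713–727, 2005.

[19] Z. Nie and A. Y. Wang, "Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry," *J. Combin. Theory Ser. A*, vol. 134, pp. 196–220, 2015.

[20] T. Tao, "A Maclaurin type inequality," arXiv:2310.05328, 2023.
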